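\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\title{Competitive Sliding-Window Gaussian Process Prediction\\ via Expert Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation of Bayesian experts is normally used to inherit a guarantee that one of the experts already has. We show that for sliding-window Gaussian process experts it yields a guarantee that none of them has, and we determine how many experts this takes. Let $D_W$ be the maximum effective dimension of $W$ inputs. For every kernel and every data stream, the exponentially weighted aggregate of $K$ quadratically spaced windows of length at most $W$ matches the loss of any function in the reproducing kernel Hilbert space up to a factor $1+8\pi D_W/K$ and the cost of relearning in each window. For squared exponential kernels, we prove a lower bound $1+\Omega(D_W/K)$ for every choice of $K$ windows and bandwidths. Dyadic window grids therefore fail in dimension two or more, and adding bandwidths does not repair a single window. Weight sharing breaks this lower bound: with it, the factor tends to one as soon as $K$ is large compared with the square root of the information gain. The main tool is a sharp Hilbert-type inequality for the dependence of the ridge regression loss on the two ends of the window.
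\end{abstract}

\section{Introduction}

A Gaussian process (GP) that runs on a long data stream has to discard observations, both to bound its cost and to follow changes in the data. The usual device is a sliding window, in which the posterior is conditioned on the last $W$ observations only. \citet{jun2026} use this device within their framework for aggregating Bayesian experts. In their nonstationary experiment, GP experts with different bandwidths and noise levels all use the window $W=250$, and they are combined by exponential weights on the annealed loss, without weight sharing.

The theory of that framework works by transfer. The aggregate is within $\log K$ of the best of its $K$ experts, so any guarantee for a single expert passes to the aggregate. For a GP with full memory, such a guarantee comes from the chain rule, by which the predictive losses add up to one negative log marginal likelihood. A sliding window destroys this identity, and the windowed experts are left without an analysis. There is also reason to expect trouble, since windowed versions of standard learning algorithms can have linear regret \citep{schneider2024}.

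This paper treats the window as one more inferential choice to be aggregated, and asks the following question. \emph{Can an aggregate of sliding-window GP experts compete with every regression function even though no single expert does, and if so, how many experts are needed?} We measure success by the factor that multiplies the loss of the comparator. The answer is governed by the maximum effective dimension $D_W$ of a window. It is not governed by the larger information gain $\Gamma_W$, which appears in the classical regret bounds.

Our contributions are as follows.
\begin{itemize}
\item We bound the total variation of the squared prediction errors, as the window length varies, by the effective dimension times the ridge regression loss. The inequality holds for all inputs and responses, and its constant is sharp.

\item We prove that the no-share aggregate of $K$ quadratically spaced windows has factor at most $1+8\pi D_W/K$, for every kernel. The averaging argument previously available uses all window lengths up to $W$.

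\item For squared exponential experts on $[0,1]^d$, we prove a matching lower bound. The best factor attainable with $K$ experts and no share is
\[
1+\Theta\Bigl(\frac1K\Bigl(\frac{\log W}{\log\log W}\Bigr)^{d}\Bigr).
\]
If the experts use a common window, the factor diverges with $W$ however many bandwidths from a fixed range are included.

\item We show that with weight sharing, $K\gg\sqrt{\Gamma_W}$ windows suffice. For $d\ge2$, there is thus a grid of experts whose factor diverges without sharing and tends to one with it, although the comparator never changes.
\end{itemize}

Section~\ref{sec:prelim} gives background and related work, and Section~\ref{sec:method} describes the grid of windows and the performance criterion. Section~\ref{sec:regret} contains the upper bounds for general kernels. Section~\ref{sec:se} treats squared exponential experts, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

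\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

For integers $i,j$, we write $[i,j]:=\{i,\dots,j\}$, which is empty if $j<i$, and $[K]:=[1,K]$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded above and below by positive constants. Let $c$ be a positive semidefinite kernel on a set $\cX$ with $c(x,x)\le1$. Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and fix a noise level $\varsigma>0$. The maximum effective dimension and the maximum information gain are
\[
D_W:=\sup\ \tr\bigl\{\mathbf C(\mathbf C+\varsigma^2I)^{-1}\bigr\},\qquad
\Gamma_W:=\sup\ \log\det\bigl(I+\varsigma^{-2}\mathbf C\bigr),
\]
where the suprema are over the Gram matrices $\mathbf C$ of at most $W$ inputs. We always have $D_W\le\Gamma_W$.

\subsection{Sliding-window Gaussian process experts}

The stream $(X_t,Y_t)_{t\in[T]}$ is an arbitrary sequence in $\cX\times\mathbb R$. The loss of a function $f$ is
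\[
\ell_t(f):=\frac{(Y_t-f(X_t))^2}{2\varsigma^2},\qquad \ell_{1:T}(f):=\sum_{t=1}^T\ell_t(f).
\]
The expert with window $w\ge0$ starts from the centered GP prior with kernel $c$. At round $t$, it reports the posterior $q_t^w$ given the observations indexed by $[t-w,t-1]\cap[T]$. A distribution $q$ is scored by the annealed loss
\[
\Lambda_t(q):=-\log\E_{f\sim q}\bigl[\exp(-\ell_t(f))\bigr],
\]
which is its predictive log loss minus the constant $\frac12\log(2\pi\varsigma^2)$. If $f(X_t)$ has mean $\hat Y_{t,w}$ and variance $v_{t,w}$ under $q_t^w$, then
\begin{equation}
\label{eq:split}
2\Lambda_t(q_t^w)=e_{t,w}^2+\log\bigl(1+v_{t,w}/\varsigma^2\bigr),\qquad
e_{t,w}:=\frac{Y_t-\hat Y_{t,w}}{\sqrt{\varsigma^2+v_{t,w}}}.
\end{equation}
With full memory, the cumulative annealed loss is at most $\ell_{1:T}(f)+(\|f\|^2+\Gamma_T)/2$ for every $f\in\cH$ \citep{kakade2005}. The coefficient of $\ell_{1:T}(f)$ in this bound is one.

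\subsection{Online expert aggregation}

Given experts $q_{t,1},\dots,q_{t,K}$, the algorithm of \citet{jun2026} with meta-rate one predicts with $q_t=\sum_k\omega_{t,k}q_{t,k}$. We start from $\omega_{1,k}=1/K$. The weights follow the fixed-share rule of \citet{herbster1998},
\[
\bar\omega_{t,k}\propto\omega_{t,k}\exp(-\Lambda_t(q_{t,k})),\qquad
\omega_{t+1,k}=(1-\sigma)\bar\omega_{t,k}+\sigma/K .
\]
When $\sigma=0$, the cumulative loss equals $-\log\{K^{-1}\sum_k\exp(-\sum_t\Lambda_t(q_{t,k}))\}$, so that
\begin{equation}
\label{eq:noshare}
0\le\sum_{t=1}^T\Lambda_t(q_t)-\min_{k\in[K]}\sum_{t=1}^T\Lambda_t(q_{t,k})\le\log K .
\end{equation}
When $\sigma\in(0,1/2]$, Theorem~2 of \citet{jun2026} states that for every interval $\cI\subset[T]$,
\begin{equation}
\label{eq:share}
\sum_{t\in\cI}\Lambda_t(q_t)\le\min_{k\in[K]}\sum_{t\in\cI}\Lambda_t(q_{t,k})+\log(K/\sigma)+2\sigma|\cI| .
\end{equation}

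\subsection{Further related work}

\paragraph{Learning with bounded recall}
The closest work is that of \citet{schneider2024}, on finitely many actions with bounded rewards. They prove that a mean-based algorithm run on a sliding window has constant regret per round. They also prove that averaging over all window lengths, or drawing a length at random, restores low regret. The first step of our proof of Theorem~\ref{thm:noshare} is their averaging idea. Our concern is how few fixed lengths can replace the full set.

\paragraph{Forgetting in online regression}
Sliding-window kernel regression is used, for example, by \citet{vaerenbergh2006} and \citet{jun2025}. \citet{cheung2019} tune the window of a linear bandit algorithm over a geometric grid, under stochastic noise. Guarantees for arbitrary streams have been obtained by changing the estimator so that it discounts old observations \citep{foster2018,rokhlin2026}. Here the windowed posteriors are left as they are.

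\paragraph{Growth of prediction error filters}
For a stationary kernel and equally spaced inputs, the transfer function from $(Y_t)$ to $(e_{t,W})$ is an orthonormal polynomial of degree $W$ for a measure whose density is bounded below. The growth of such polynomials is the subject of Steklov's problem, and \citet{aptekarev2016} show that it can be of order $\sqrt W$. This already suggests that a single window can amplify errors. That result concerns one degree at a time and a worst-case measure, whereas we fix the kernel, allow arbitrary inputs, and study many windows jointly.

\section{Expert aggregation over window lengths}
\label{sec:method}

Given a maximal window $W$ and a number of experts $K$, we use the \emph{quadratic grid}
\begin{equation}
\label{eq:grid}
w_k:=\bigl\lceil (W+1)k^2/K^2\bigr\rceil-1,\qquad q_{t,k}:=q_t^{w_k},\qquad k\in[K].
\end{equation}
A learner with bounded memory must relearn the regression function repeatedly, so some loss per round is unavoidable. The following definition separates this overhead from the multiplicative factor.

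\begin{definition}
A predictor $(q_t)$ is \emph{$(\kappa,\varepsilon)$-competitive} if there is $C_0<\infty$ such that for all $T$, all streams and all $f\in\cH$,
\[
\sum_{t=1}^T\Lambda_t(q_t)\le\kappa\,\ell_{1:T}(f)+\varepsilon T\bigl(1+\|f\|^2\bigr)+C_0 .
\]
\end{definition}

The definition is informative only for small $\varepsilon$, because for large $\varepsilon$ even the prior has $\kappa$ close to one. When $\ell_{1:T}(f)$ grows linearly in $T$, the bound gives small average regret if both $\varepsilon$ and $\kappa-1$ are small.

\section{Regret bounds for aggregated windows}
\label{sec:regret}

\subsection{Variation of the loss in the window length}

For an interval $[i,j]$, let $\df[i,j]:=\tr\{\mathbf C(\mathbf C+\varsigma^2I)^{-1}\}$, where $\mathbf C$ is the Gram matrix of $X_i,\dots,X_j$. Let
\[
R[i,j]:=\min_{f\in\cH}\Bigl\{\|f\|^2+2\sum_{t=i}^j\ell_t(f)\Bigr\}
\]
be the ridge regression loss on that interval. For $i<j$, the difference $e_{j,j-i}^2-e_{j,j-i-1}^2$ is the effect on round $j$ of extending the window to include observation $i$. Our first result bounds the sum of the absolute values of these effects.

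\begin{theorem}[Variation inequality]
\label{thm:variation}
For every stream and all $1\le i_0<p\le j_0\le T$,
\[
\sum_{i=i_0}^{p-1}\sum_{j=p}^{j_0}\bigl|e_{j,j-i}^2-e_{j,j-i-1}^2\bigr|
\le\frac\pi2\bigl(\df[i_0,p-1]+\df[p,j_0]\bigr)\,R[i_0,j_0].
\]
\end{theorem}

The summands are mixed differences of $R$ in the two ends of the window. The proof introduces a sum of angles $\Theta$ that measures the balance of information on the two sides of $p$. It then bounds the mixed derivative of $R$ pointwise by the Jacobian of the pair $(\Theta,R)$, whose integral is an area.

\begin{remark}[Sharpness]
Take $c\equiv1$ and $\varsigma=1$. Let $Y_t=(-1)^t|t-p|^{-1/2}$ for $n\le|t-p|\le n^2$ and $Y_t=0$ otherwise, and let $[i_0,j_0]=[p-n^2,p+n^2]$. As $n\to\infty$, the fitted means are negligible, and the terms with $Y_iY_j\ne0$ equal $(2+o(1))|Y_iY_j|/(j-i)$. Their sum and the right-hand side are both $(2\pi+o(1))\log n$. Hence $\pi/2$ cannot be lowered. This is the extremal sequence for Hilbert's double series inequality \citep[Chapter~IX]{hardy1952}.
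\end{remark}

\subsection{Regret bound without sharing}

\begin{theorem}[Regret bound; no share]
\label{thm:noshare}
Let $\sigma=0$ and use the grid \eqref{eq:grid}. Then for every stream and every $f\in\cH$,
\[
\sum_{t=1}^T\Lambda_t(q_t)\le\Bigl(1+\frac{8\pi D_W}{K}\Bigr)\ell_{1:T}(f)
+\frac{T+W}{2(W+1)}\Bigl\{\Gamma_{W+1}+(1+\pi D_W)\|f\|^2\Bigr\}+\log K .
\]
\end{theorem}

Thus $\lceil8\pi D_W/\delta\rceil$ windows give the factor $1+\delta$. For a kernel of finite rank $r$, we have $D_W\le r$, so this number is bounded uniformly in $W$ and in the noise level.

\begin{remark}[Drifting comparators]
Let $(f_t)_{t\in\mathbb Z}$ be a sequence with $\|f_t\|\le B$. The bound remains true if $\|f\|$ is replaced by $B$ and $\ell_{1:T}(f)$ is replaced by $\max_{|u|\le W}\sum_t\ell_t(f_{t+u})$. To see this, use $f_i$ in \eqref{eq:average} and $f_p$ in \eqref{eq:tv} below.
\end{remark}

\subsection{Regret bound with sharing}

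Sharing allows the aggregate to change its window along the stream. This can be exploited even when the comparator is fixed.

\begin{theorem}[Regret bound; fixed share]
\label{thm:share}
Let $\Gamma:=\max\{1,\Gamma_W\}$ and suppose that $8\sqrt\Gamma\le K\le W$. Let $\sigma=1/W$ and use the grid \eqref{eq:grid}. Then for every stream and every $f\in\cH$,
\[
\sum_{t=1}^T\Lambda_t(q_t)\le\Bigl\{1+C\Bigl(\frac{\Gamma}{K^2}\Bigr)^{1/3}\Bigr\}\ell_{1:T}(f)
+C\Bigl(\frac TW+1\Bigr)\bigl(\|f\|^2+K^5\log W\bigr),
\]
where $C$ depends only on $\varsigma$.
\end{theorem}

\subsection{Discussion}

Neither theorem identifies an expert that performs well on all streams. They show that no stream is bad for all the experts at once, and aggregation turns this property of the collection into a guarantee for one predictor. As a result, the number of experts plays a different role than in smoothness adaptation. There, a grid only has to contain a point within a constant factor of the best bandwidth, and a dyadic grid suffices. Here the cumulative loss can oscillate as a function of the window length, and the grid has to be fine enough to average out these oscillations.

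One can also obtain the factor one by changing the experts, for instance by restarting a GP every $W$ rounds. Such an expert periodically falls back to its prior. Our results describe what is possible when every expert keeps a full window at all times.

\section{Application to squared exponential experts}
\label{sec:se}

We now take the experts of \citet{jun2026}, with $\cX=[0,1]^d$ and
\[
c_a(x,x')=\exp\bigl(-a^2\|x-x'\|_2^2\bigr).
\]
We fix $d$, $\varsigma$, a range $0<a_-\le a_+$ of inverse bandwidths, and a kernel $c=c_a$ with $a$ in this range, which defines $\cH$. By \citet[Table~1 and Remark~2]{janz2026}, as $W\to\infty$,
\begin{equation}
\label{eq:orders}
D_W\asymp\Bigl(\frac{\log W}{\log\log W}\Bigr)^d,\qquad \Gamma_W\asymp D_W\log W .
\end{equation}
The overhead $\varepsilon$ in Theorem~\ref{thm:noshare} is then $1/W$ up to logarithmic factors. The next theorem shows that the factor in that bound cannot be improved in order. This remains so if the overhead may be as large as $W^{-1/2}$ and each expert may choose its own bandwidth.

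\begin{theorem}[Lower bound; no share]
\label{thm:lower}
There are $c_0>0$ and $W_0$ such that the following holds for $W\ge W_0$. Consider any $K$ experts with finite windows and with inverse bandwidths between $a_-$ and $a_+$. Suppose that their aggregate with $\sigma=0$ is $(\kappa,W^{-1/2})$-competitive.
\begin{enumerate}
\item[(i)] If $K\le W^{1/8}$, then $\kappa\ge1+c_0K^{-1}(\log W/\log\log W)^d$.
\item[(ii)] If all the experts have the same window, then $\kappa\ge c_0(\log W)^{d/2}$, whatever the value of $K$.
\end{enumerate}
\end{theorem}

The proof uses a burst of outlying responses at one input, surrounded by zero responses. A full-memory GP pays for such a burst at most once. We arrange the other inputs so that, as the window slides, they alternately contradict the burst and leave it unconstrained. The windowed expert then pays a constant fraction of the price again in each of order $D_W$ cycles.

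Combining Theorems~\ref{thm:noshare} and~\ref{thm:lower} with \eqref{eq:orders} answers the question in the introduction.

\begin{corollary}[Optimal factor]
Let $\kappa_W(K)$ be the infimum of all $\kappa$ for which some $K$ experts as in Theorem~\ref{thm:lower}, with windows at most $W$, have a $(\kappa,W^{-1/2})$-competitive no-share aggregate. Then for large $W$, uniformly over $K\le W^{1/8}$,
\[
\kappa_W(K)-1\asymp\frac{D_W}{K}.
\]
\end{corollary}

For $d\ge2$, a dyadic grid has $K\asymp\log W=o(D_W)$, so its factor diverges. The next corollary shows that the restriction to $\sigma=0$ in the lower bound is essential. It follows from Theorems~\ref{thm:share} and~\ref{thm:lower}, because the stated $K$ satisfies $\Gamma_W/K^2\to0$ and $D_W/K\to\infty$.

\begin{corollary}[Effect of sharing]
Let $d\ge2$, and use the grid \eqref{eq:grid} with $K=\lceil(\log W)^{d-1/4}\rceil$. As $W\to\infty$, the aggregate with $\sigma=1/W$ is $(1+o(1),W^{-1/2})$-competitive. The aggregate with $\sigma=0$ is $(\kappa,W^{-1/2})$-competitive only if $\kappa\to\infty$.
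\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

\paragraph{Summary}
Aggregating sliding-window GP experts gives a worst-case guarantee that the individual experts lack. Without sharing, the factor is at most $1+8\pi D_W/K$ for every kernel, and for squared exponential experts no grid does better in order. Varying the window is necessary for this effect, since varying the bandwidth alone leaves the factor unbounded. Sharing provably lowers the number of experts needed when $d\ge2$.

\paragraph{Future work}
We have no lower bound for aggregation with sharing, so the threshold $\sqrt{\Gamma_W}$ and the exponent $1/3$ in Theorem~\ref{thm:share} may be improvable. Our lower bound is asymptotic in $W$ and uses clustered inputs and large responses. It would be useful to know how many windows are needed when the inputs are random and only the responses are arbitrary. Matching lower bounds for Mat\'ern kernels are also not addressed here.

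\appendix

\section{Proofs for Section~\ref{sec:regret}}

Put $\varphi_t:=c(X_t,\cdot)/\varsigma$ and $y_t:=Y_t/\varsigma$. For $t\notin[T]$, put $\varphi_t=0$, $y_t=0$ and $\ell_t=0$. These extra rounds change no posterior and incur no loss. We work in the finite-dimensional span of the $\varphi_t$ and use matrix notation. Then
\[
R[i,j]=\min_\theta\Bigl\{\|\theta\|^2+\sum_{t=i}^j(y_t-\varphi_t^\top\theta)^2\Bigr\}.
\]
Let $S[i,j]:=I+\sum_{t=i}^j\varphi_t\varphi_t^\top$ and $G[i,j]:=\log\det S[i,j]$. Both $R$ and $G$ vanish on empty intervals and increase with the interval. By Gaussian integration, the prior mean of $\exp(-\sum_{t=i}^j\ell_t)$ is $\exp\{-(R[i,j]+G[i,j])/2\}$. Taking ratios and comparing with \eqref{eq:split} gives the standard identities \citep[see][]{zhdanov2013}
\begin{equation}
\label{eq:increments}
\begin{aligned}
e_{t,w}^2&=R[t-w,t]-R[t-w,t-1],\\
\log(1+v_{t,w}/\varsigma^2)&=G[t-w,t]-G[t-w,t-1].
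\end{aligned}
\end{equation}
We also have $v_{t,w}/\varsigma^2=\varphi_t^\top S[t-w,t-1]^{-1}\varphi_t$, which is nonincreasing in $w$.

We will let observations enter gradually, by multiplying their terms in $R$ and $S$ by weights in $[0,1]$. Let $\hat\theta$ be the weighted minimizer and $r_j:=y_j-\varphi_j^\top\hat\theta$. The derivatives with respect to the weight of observation $j$ are
\begin{equation}
\label{eq:derivatives}
\partial R=r_j^2,\qquad \partial\hat\theta=r_jS^{-1}\varphi_j,\qquad \partial G=\varphi_j^\top S^{-1}\varphi_j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:variation}}

\begin{proof}
\textbf{Step 1: Interpolation.}
Let $(\mu,\nu)$ range over the real rectangle $0\le\mu\le\mu_0:=p-i_0$, $0\le\nu\le\nu_0:=j_0-p+1$. For $l\ge1$, give observation $p-l$ the weight $\mu-l+1$ and observation $p+l-1$ the weight $\nu-l+1$, both clipped to lie between $0$ and $1$. Let $R(\mu,\nu)$ be the weighted ridge loss. Split the weighted matrix as $S=Q(\mu)+P(\nu)$, where $Q$ is $I/2$ plus the terms with index below $p$, and $P$ is $I/2$ plus the remaining terms. All of these functions are continuous on the rectangle and smooth on each closed unit square.

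Consider the unit square on which the weights of $i<p$ and $j\ge p$ vary. By \eqref{eq:derivatives},
\begin{equation}
\label{eq:mixed}
\partial_\mu R=r_i^2,\qquad\partial_\nu R=r_j^2,\qquad
\partial_\mu\partial_\nu R=-2r_ir_j\,\varphi_i^\top S^{-1}\varphi_j .
\end{equation}
By \eqref{eq:increments}, the integral of $\partial_\mu\partial_\nu R$ over this square is $e_{j,j-i}^2-e_{j,j-i-1}^2$. It therefore suffices to bound $\iint|\partial_\mu\partial_\nu R|$ over the rectangle.

\medskip\noindent
\textbf{Step 2: The angle function.}
Let $Z:=S^{-1}(Q-P)$. This matrix is similar to the symmetric matrix $\tilde Z:=S^{-1/2}(Q-P)S^{-1/2}$, whose eigenvalues lie in $(-1,1)$ because $P$ and $Q$ are positive definite. Define
\[
\Theta:=\tr\arcsin Z
\]
by the power series. From $Z=I-2S^{-1}P=2S^{-1}Q-I$, we obtain
\[
\partial_\mu Z=S^{-1}\varphi_i\varphi_i^\top(I-Z),\qquad
\partial_\nu Z=-S^{-1}\varphi_j\varphi_j^\top(I+Z).
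\]
Cyclicity of the trace gives $\partial\Theta=\tr\{(I-Z^2)^{-1/2}\partial Z\}$. Write $\tilde\varphi:=S^{-1/2}\varphi$, and let $H:=(I-\tilde Z)^{1/2}(I+\tilde Z)^{-1/2}$, which is symmetric and positive definite. Then
\[
\partial_\mu\Theta=\tilde\varphi_i^\top H\tilde\varphi_i\ge0,\qquad
-\partial_\nu\Theta=\tilde\varphi_j^\top H^{-1}\tilde\varphi_j\ge0 .
\]
By the Cauchy--Schwarz inequality, $(\varphi_i^\top S^{-1}\varphi_j)^2\le(\partial_\mu\Theta)(-\partial_\nu\Theta)$. Together with \eqref{eq:mixed} and the inequality of arithmetic and geometric means, this gives
\begin{equation}
\label{eq:jacobian}
|\partial_\mu\partial_\nu R|\le\partial_\mu\Theta\,\partial_\nu R-\partial_\nu\Theta\,\partial_\mu R .
\end{equation}

\medskip\noindent
\textbf{Step 3: Integration.}
Apply Green's theorem to the right-hand side of \eqref{eq:jacobian} on each unit square. The interior edges cancel, so the integral over the rectangle equals $\oint\Theta\,\dd R$ around its boundary. This is the difference of the integrals along the two boundary paths from $(0,0)$ to $(\mu_0,\nu_0)$. Along each path, $R$ increases from $0$ to $R[i_0,j_0]$. Hence
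\[
\iint|\partial_\mu\partial_\nu R|\le(\max\Theta-\min\Theta)\,R[i_0,j_0].
\]
By monotonicity, $\Theta$ is largest at $(\mu_0,0)$. At that point $Z=I-S[i_0,p-1]^{-1}$, which has nonnegative eigenvalues and trace $\df[i_0,p-1]$. Since $\arcsin z\le\pi z/2$ for $0\le z\le1$, we get $\max\Theta\le\frac\pi2\df[i_0,p-1]$. In the same way, $\min\Theta=\Theta(0,\nu_0)\ge-\frac\pi2\df[p,j_0]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noshare}}

\begin{proof}
Write $L:=\ell_{1:T}(f)$, $E_w:=\sum_te_{t,w}^2$ and $V_w:=\sum_t\log(1+v_{t,w}/\varsigma^2)$. The cumulative loss of the expert with window $w$ is $(E_w+V_w)/2$.

\medskip\noindent
\textbf{Step 1: The sum over all windows.}
Group the pairs $(t,w)$ by their starting point $i=t-w$. The increments in \eqref{eq:increments} then telescope, and
\begin{equation}
\label{eq:average}
\begin{aligned}
\sum_{w=0}^W(E_w+V_w)&=\sum_{i=1-W}^T\bigl(R[i,i+W]+G[i,i+W]\bigr)\\
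&\le2(W+1)L+(T+W)\bigl(\|f\|^2+\Gamma_{W+1}\bigr).
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{Step 2: Weighted variation.}
For $n\le W$, let $A(n):=\sum_{l=1}^nl\,|E_l-E_{l-1}|$. The difference $E_l-E_{l-1}$ is the sum of $e_{j,j-i}^2-e_{j,j-i-1}^2$ over the pairs $i,j\in[T]$ with $j-i=l$. Each such pair satisfies $i<p\le j$ for exactly $l$ values of $p$. If $l\le n$, the pair lies in $[p-n,p+n-1]$ for each of these values. Applying Theorem~\ref{thm:variation} for every $p$ gives
\begin{equation}
\label{eq:tv}
A(n)\le\pi D_W\sum_{p=2}^TR[p-n,p+n-1]\le\pi D_W\bigl(4nL+T\|f\|^2\bigr),\qquad 0\le n\le W.
\end{equation}

\medskip\noindent
\textbf{Step 3: Rounding to the grid.}
This step is a weighted form of the argument behind Koksma's inequality \citep[Chapter~2]{kuipers1974}. Put $w_0:=-1$ and $A(-1):=0$. Round each $w\in[0,W]$ up to the nearest grid point $w^+$. Then $V_{w^+}\le V_w$, and
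\[
\sum_{w=0}^W(E_{w^+}-E_w)=\sum_{k=1}^K\ \sum_{l=w_{k-1}+2}^{w_k}(l-1-w_{k-1})(E_l-E_{l-1}).
\]
In the inner sum, $w_{k-1}+1\ge(W+1)(k-1)^2/K^2$ and $l\le w_k<(W+1)k^2/K^2$. Thus $l-1-w_{k-1}\le\beta_kl$, where $\beta_k:=(2k-1)/k^2$. This sequence decreases from $\beta_1=1$. With $\beta_{K+1}:=0$, we have
\[
\sum_{k=1}^K(\beta_k-\beta_{k+1})k^2=\sum_{k=1}^K\beta_k(2k-1)\le4K.
\]
Summation by parts and \eqref{eq:tv} now give
\[
\sum_{w=0}^W(E_{w^+}-E_w)\le\sum_{k=1}^K(\beta_k-\beta_{k+1})A(w_k)
\le\pi D_W\Bigl(\frac{16(W+1)L}{K}+T\|f\|^2\Bigr).
\]
Add this to \eqref{eq:average} and divide by $2(W+1)$. The result bounds an average of the cumulative losses of the $K$ experts, and hence their minimum. The claim follows from \eqref{eq:noshare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:share}}

We first bound the variation of the square root of the loss on a block of rounds.

\begin{lemma}
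\label{lem:root}
Fix $p\le p'$. For $i\le p$, let $\Delta(i):=R[i,p']-R[i,p-1]$ and $g(i):=G[i,p']-G[i,p-1]$. Then for $i'\le i\le p$,
\[
\sum_{l=i'}^{i-1}\Bigl|\sqrt{\Delta(l)}-\sqrt{\Delta(l+1)}\Bigr|\le\sqrt{\bigl(g(i)-g(i')\bigr)R[i',p']}.
\]
\end{lemma}

\begin{proof}
Raise the weights of the observations $i-1,i-2,\dots,i'$ from $0$ to $1$, one after another. A dot denotes the derivative along this path, and $\varphi$ is the feature of the observation being added. Subscripts $0$ and $1$ refer to the fits that end at $p-1$ and at $p'$. In particular, $r_0$ and $r_1$ are the two residuals of the observation being added. By \eqref{eq:derivatives},
\[
\dot\Delta=r_1^2-r_0^2,\qquad-\dot g=\varphi^\top(S_0^{-1}-S_1^{-1})\varphi .
\]
Let $\Phi$ have rows $\varphi_t^\top$ for $t\in[p,p']$. Put $\Sigma:=I+\Phi S_0^{-1}\Phi^\top$ and $u:=(y_t)_{t\in[p,p']}-\Phi\hat\theta_0$. The block update formulas are
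\[
\Delta=u^\top\Sigma^{-1}u,\qquad
\hat\theta_1-\hat\theta_0=S_0^{-1}\Phi^\top\Sigma^{-1}u,\qquad
S_0^{-1}-S_1^{-1}=S_0^{-1}\Phi^\top\Sigma^{-1}\Phi S_0^{-1}.
\]
The Cauchy--Schwarz inequality gives $|r_1-r_0|\le\sqrt{-\dot g\,\Delta}$. Hence, for every $\zeta>0$, the derivative of $\sqrt{\Delta+\zeta}$ is at most $\sqrt{-\dot g}\,(|r_0|+|r_1|)/2$ in absolute value. The integrals of $r_0^2$ and $r_1^2$ along the path are increments of $R$, so both are at most $R[i',p']$. Integrate, apply the Cauchy--Schwarz inequality again, and let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Let $\delta:=(\Gamma/K^2)^{1/3}\le1/4$, so that $\Gamma/\delta=\delta^2K^2$. Let $b:=\lceil\delta W\rceil$. Since $\delta W\ge1$, we have $b\le2\delta W\le W/2$. We only use the experts in $\cK:=\{k:w_k\ge b\}$. Write $\tau:=T/W+1$ and $L^+:=2\ell_{1:T}(f)+\tau\|f\|^2$.

\medskip\noindent
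\textbf{Step 1: A partition of time.}
Define
\[
h_t:=\varphi_t^\top S[t-b,t-1]^{-1}\varphi_t,\qquad\bar h_t:=\varphi_t^\top S[t+1,t+b]^{-1}\varphi_t .
\]
Over any $b$ consecutive rounds, the sum of $\log(1+h_t)$ is at most the value of $G$ on those rounds, and hence at most $\Gamma$. Since $h_t\le\varsigma^{-2}$, any $b$ consecutive values of $h_t$ sum to at most $C\Gamma$. The same holds for $\bar h_t$. In particular, $\sum_th_t$ and $\sum_t\bar h_t$ are at most $C\tau\Gamma/\delta\le C\tau K^2$.

Working from left to right, partition $[T]$ into maximal intervals $\cI=[p,p']$ such that
\[
|\cI|\le b,\qquad\sum_{t=p}^{p'-1}\sum_{k\in\cK}\bar h_{t-w_k}\le K^{-2}.
\]
Every interval except the last either has length $b$ or violates the second condition once the term $t=p'$ is added. The number of intervals is therefore at most $1+T/b+K^3\sum_t\bar h_t\le C\tau K^5$. For each interval, put $H_\cI:=\sum_{t\in\cI}h_t$ and $R_\cI:=R[p-W,p']$, and let $\Delta_\cI$ be the function $\Delta$ of Lemma~\ref{lem:root}.

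\medskip\noindent
\textbf{Step 2: Freezing the start of the window.}
Fix $t\in\cI$ and $w=w_k$ with $k\in\cK$. Move the start of the window at round $t$ back from $t-w$ to $p-w$. By the Sherman--Morrison formula, the normalized posterior variance $v/\varsigma^2$ drops by at most
\[
\sum_{i=p-w}^{t-w-1}\bigl(\varphi_t^\top S[i+1,t-1]^{-1}\varphi_i\bigr)^2
\le h_t\sum_{i=p-w}^{t-w-1}\bar h_i\le\frac{h_t}{K^2}.
\]
Here we used that $[i+1,t-1]$ contains both $[t-b,t-1]$ and $[i+1,i+b]$. The drop in $\log(1+v/\varsigma^2)$ is no larger. Lemma~\ref{lem:root}, applied to the single round $t$, thus gives
\[
|e_{t,w}|\le|e_{t,t-p+w}|+K^{-1}\sqrt{h_tR_\cI}.
\]
The squares $e_{t,t-p+w}^2$ sum over $\cI$ to $\Delta_\cI(p-w)$. By Minkowski's inequality,
\begin{equation}
\label{eq:freeze}
\Bigl(\sum_{t\in\cI}e_{t,w_k}^2\Bigr)^{1/2}\le\sqrt{\Delta_\cI(p-w_k)}+K^{-1}\sqrt{H_\cI R_\cI}.
\end{equation}

\medskip\noindent
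\textbf{Step 3: Rounding to the grid.}
For the block $\cI$, we have $g(p-b)\le H_\cI$. By Lemma~\ref{lem:root}, the total variation of $w\mapsto\sqrt{\Delta_\cI(p-w)}$ on $[b,W]$ is at most $\sqrt{H_\cI R_\cI}$. This range has at least $W/2$ elements. When they are rounded up to the grid, each grid point receives at most $2(W+1)/K+1\le5W/K$ of them. Let $\bar\Delta_\cI$ be the mean of $\Delta_\cI(p-w)$ over $w\in[b,W]$. Averaging \eqref{eq:freeze} over the rounded values and using Jensen's inequality, we obtain
\begin{equation}
\label{eq:best}
\min_{k\in\cK}\Bigl(\sum_{t\in\cI}e_{t,w_k}^2\Bigr)^{1/2}\le\sqrt{\bar\Delta_\cI}+\frac{11}{K}\sqrt{H_\cI R_\cI}.
\end{equation}

\medskip\noindent
\textbf{Step 4: Summation over the partition.}
For a fixed start $i$, the terms $\Delta_\cI(i)$ with $p\in[i+b,i+W]$ telescope to at most $R[i,i+W+b-1]$. Summing over $i\in[1-W,T]$ gives
\[
\sum_\cI\bar\Delta_\cI\le\frac{W+b}{W-b}L^+\le(1+8\delta)L^+ .
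\]
Next, $R_\cI\le\|f\|^2+2\sum_{s=p-W}^{p'}\ell_s(f)$. The intervals $\cI$ for which a given $s$ appears in this sum lie inside $[s-b,s+W+b]$, so their values $H_\cI$ add up to at most $C\Gamma/\delta$. Therefore
\[
\sum_\cI H_\cI R_\cI\le C(\Gamma/\delta)L^+=C\delta^2K^2L^+ .
\]
By \eqref{eq:best} and Minkowski's inequality,
\[
\sum_\cI\min_{k\in\cK}\sum_{t\in\cI}e_{t,w_k}^2\le(1+C\delta)L^+ .
\]
For any choice of experts from $\cK$, the logarithmic terms in \eqref{eq:split} sum to at most $\sum_th_t\le C\tau K^2$. Finally, applying \eqref{eq:share} on each interval costs at most $C\tau K^5\log(KW)+2T/W$ in total. Since $K\le W$, this completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:se}}

In this appendix, the constants $C$, the terms $o(\cdot)$ and the meaning of ``large'' depend only on $d$, $\varsigma$, $a_-$ and $a_+$.

\subsection{Supporting lemma}

The lemma uses the fact that a squared exponential model behaves like a polynomial model on a small set \citep[see][]{driscoll2002}. We place many inputs on the zero set of one polynomial $g$, so that they reveal almost nothing about its coefficient. Moving some of the inputs very slightly does not change this. However, an input observed together with its moved copy gives a derivative, and the derivative does reveal the coefficient.

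\begin{lemma}[Oscillating posterior variance]
\label{lem:design}
Let $m$ be a large integer and $0<\epsilon\le m^{-3}$. Put $n:=m(2m+1)^{d-1}$, and let $M$ be the smallest even integer with $M\ge\epsilon^{-12dm}$. There are points $z_1,\dots,z_n,z_1',\dots,z_n'$ in $\cX$ and a number $V_0>0$ with the following properties. For $a_-\le a\le a_+$, the number $V_a:=a^{2m}V_0$ satisfies $\epsilon^{3m}\le V_a\le\epsilon^m$. Moreover, for $j\in[n]$ and $U_j:=\{z_1',\dots,z_{j-1}',z_j,\dots,z_n\}$, the posterior variance of $f(0)$ under the kernel $c_a$ is
\begin{enumerate}
\item[(a)] at least $V_a/4$, given any observations whose inputs lie in $U_j$;
\item[(b)] at most $\epsilon V_a$, given at least $M/2$ observations at each point of $U_j\cup\{z_j'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
We use the coordinates $u=x/\epsilon$. Expanding the kernel as in \citet{steinwart2006}, the prior is the law of $\rho(u)F(u)$, where
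\[
\rho(u):=\ee^{-a^2\epsilon^2\|u\|_2^2},\qquad
F(u):=\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha b_\alpha u^\alpha,\qquad
b_\alpha^2:=\frac{(2a^2\epsilon^2)^{|\alpha|}}{\alpha!},
\]
and the $\xi_\alpha$ are independent standard normal variables. For a polynomial $P=\sum_\alpha P_\alpha u^\alpha$, the norm of $\rho P$ in the Hilbert space of $c_a$ is at most $\|P\|_a:=(\sum_\alpha P_\alpha^2/b_\alpha^2)^{1/2}$. Put also $|P|_1:=\sum_\alpha|P_\alpha|$. On the cube $0\le u_1,\dots,u_d\le1/2$, both $|P|$ and $|\partial P/\partial u_1|$ are at most $|P|_1$, and $\rho\ge1/2$.

Let $z_1,\dots,z_n$ enumerate the grid $(4m)^{-1}(\{1,\dots,m\}\times\{0,\dots,2m\}^{d-1})$. Obtain $z_j'$ from $z_j$ by adding $\eta:=\epsilon^{4dm}$ to its first coordinate. All of these points lie in the cube above. Define
\[
g(u):=\prod_{i=1}^m\Bigl(u_1-\frac i{4m}\Bigr),\qquad\alpha_*:=(m,0,\dots,0),\qquad V_a:=b_{\alpha_*}^2\,g(0)^2 .
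\]
Then $g$ vanishes on the grid and $|g|_1\le2^m$. The bound $i!\,(l-i)!\ge(l/2\ee)^l$ gives $\ee^{-Cm}\le|g(0)|\le1$ and $|g(z_j')|\ge\ee^{-Cm}\eta$. Consequently,
\begin{equation}
\label{eq:Va}
\epsilon^{3m}\le\ee^{-Cm}\epsilon^{2m}/m!\le V_a\le\epsilon^m .
\end{equation}

Let $\cP$ be the space of polynomials of degree less than $m$ in $u_1$ and at most $2m$ in each other variable. By the same factorial bound, the tensor product Lagrange basis of $\cP$ on the grid has $|\cdot|_1\le\ee^{Cm}$. The matrix of values of this basis on $U_j$ differs from the identity by at most $\ee^{Cm}\eta$ in each entry. Since $n\ee^{Cm}\eta\to0$, it is invertible, and the absolute row sums of its inverse are at most $2$. Hence the operator $\Pi$ that interpolates on $U_j$ from $\cP$ is well defined, and
\begin{equation}
\label{eq:interp}
|\Pi F|_1\le\ee^{Cm}\max_{U_j}|F|\qquad\text{for every function }F .
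\end{equation}

\medskip\noindent
\textbf{Step 2: Proof of (a).}
The polynomial $P:=g-\Pi g$ vanishes on $U_j$. The Cauchy--Schwarz inequality in the posterior precision norm shows that the posterior variance of $f(0)$ is at least $P(0)^2/\|P\|_a^2$.

The coefficient of $u_1^{m-l}$ in $g$ is at most $m^l$ in absolute value. Thus
\[
b_{\alpha_*}^2\|g\|_a^2\le\sum_{l\ge0}(2a^2\epsilon^2m^2)^l=1+o(1).
\]
Since $|g|\le2^m\eta$ on $U_j$, \eqref{eq:interp} gives $|\Pi g|_1\le\ee^{Cm}\eta$. In particular, $\Pi g(0)=o(|g(0)|)$. The monomials of $\cP$ have $|\alpha|\le2dm$, and hence $b_\alpha^{-1}\le\epsilon^{-3dm}$. So $\|\Pi g\|_a\le\ee^{Cm}\epsilon^{dm}=o(1)$. Since $b_{\alpha_*}\le1$, it follows that $P(0)^2/\|P\|_a^2\ge(1-o(1))V_a$.

\medskip\noindent
\textbf{Step 3: Proof of (b).}
Let $\lambda:=g(0)/g(z_j')$, so that $|\lambda|\le\ee^{Cm}/\eta$. Define the linear functional
\[
\cE(F):=(F-\Pi F)(0)-\lambda\,(F-\Pi F)(z_j').
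\]
Then $F(0)-\cE(F)$ is a linear combination of the values of $F$ on $U_j\cup\{z_j'\}$, with coefficients at most $\ee^{Cm}/\eta$ in absolute value. Replace each value by the mean response at that point divided by $\rho$. This gives a linear estimator of $f(0)=F(0)$. The posterior variance is at most the mean squared error of this estimator, which is at most
\[
\sum_\alpha b_\alpha^2\,\cE(u^\alpha)^2+\frac{\ee^{Cm}}{M\eta^2}.
\]
The last term is at most $\ee^{Cm}\epsilon^{4dm}=o(\epsilon V_a)$, by \eqref{eq:Va}. We divide the sum into three parts.

First, if $|\alpha|\le2m$ and $\alpha_1<m$, then $u^\alpha\in\cP$ and $\cE(u^\alpha)=0$.

Second, let $|\alpha|>2m$. The polynomial $u^\alpha-\Pi u^\alpha$ has $|\cdot|_1\le\ee^{Cm}$ and vanishes at $z_j$. Its absolute value at $z_j'$ is therefore at most $\ee^{Cm}\eta$, and $|\cE(u^\alpha)|\le\ee^{Cm}$. By \eqref{eq:Va}, these terms contribute at most
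\[
\ee^{Cm}\sum_{l>2m}\frac{(2da^2\epsilon^2)^l}{l!}\le\frac{\ee^{Cm}\epsilon^{4m}}{m!}=o(\epsilon V_a).
\]

Third, let $\alpha=\alpha_*+\beta$ with $\beta\in\mathbb N_0^d$ and $|\beta|\le m$. The quotient of $u_1^{m+\beta_1}$ by $g$ is the complete homogeneous symmetric polynomial of degree $\beta_1$ in $u_1$ and the $m$ roots of $g$. Hence $u^\alpha-g\psi\in\cP$ for a polynomial $\psi$ that satisfies, on the cube,
\[
0\le\psi\le\binom{m+\beta_1}{\beta_1}\le\min\bigl\{(m+1)^{|\beta|},4^m\bigr\}.
\]
When $\beta=0$, we have $\psi=1$. By \eqref{eq:interp}, $|\Pi(g\psi)|_1\le\ee^{Cm}\eta$. Since $\Pi(g\psi)$ vanishes at $z_j$, its absolute value at $z_j'$ is at most $\ee^{Cm}\eta^2$. Therefore
\[
\bigl|\cE(u^\alpha)-g(0)\{\psi(0)-\psi(z_j')\}\bigr|\le\ee^{Cm}\eta .
\]
As $b_\alpha^2\le b_{\alpha_*}^2(2a^2\epsilon^2)^{|\beta|}$, these terms contribute at most
\[
2V_a\sum_{\beta\ne0}\bigl(2a^2\epsilon^2(m+1)^2\bigr)^{|\beta|}+\ee^{Cm}\eta^2V_a
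\le Cm^2\epsilon^2V_a=o(\epsilon V_a).
\]
This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the comparator $f=0$ throughout. Call an expert \emph{long} if its window is at least $W^{1/4}$, and \emph{short} otherwise. Since $c_a(x,x)=1$, we have $v_{t,w}/\varsigma^2\ge1/(\varsigma^2+w)$. By \eqref{eq:split}, for large $W$ a short expert loses at least $W^{-1/4}/4$ in every round of every stream. If all the experts were short, the stream of zero responses would contradict competitiveness. So there is at least one long expert.

\medskip\noindent
\textbf{Step 1: Parameters.}
Divide the long experts into $J$ groups, and choose $\epsilon$ in Lemma~\ref{lem:design} as a function of $m$, as follows. In case (i), each long expert is its own group and $\epsilon=m^{-3}$. In case (ii), there is one group and $\epsilon=\ee^{-m}(a_-/a_+)^{2m}$. Let $m$ be the largest integer with $(n+1)M\le W^{1/8}$. Then $m\asymp\log W/\log\log W$ in case (i), and $m\asymp\sqrt{\log W}$ in case (ii). Since $n\ge m^d$, it suffices to prove
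\begin{equation}
\label{eq:goal}
\kappa\ge1+\frac n{8J}.
\end{equation}
In both cases $J\le W^{1/8}$, so every long window is at least $(n+J)M$.

Fix a group. Let $w$ be its window and $a'$ its smallest inverse bandwidth. For large $W$, every inverse bandwidth $a$ in the group satisfies $\epsilon(a/a')^{2m}\le1/128$. The integer $N:=\lceil16\varsigma^2/V_{a'}\rceil$ satisfies $N\le32\varsigma^2/V_{a'}\le M$. Hence, for every $a$ in the group,
\begin{equation}
\label{eq:N}
\frac{NV_a}{4\varsigma^2}\ge4,\qquad\frac{N\epsilon V_a}{\varsigma^2}\le\frac14 .
\end{equation}

\medskip\noindent
\textbf{Step 2: One episode.}
The episode of this group consists of the following inputs, in order:
\begin{enumerate}
\item $z_1,\dots,z_{n-1}$, each repeated $M$ times;
\item $z_n$, repeated $w-(n-1)M-N\ge M$ times;
\item the origin, repeated $N$ times, which we call the burst;
\item $z_1',\dots,z_{n-1}'$, each repeated $M$ times;
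\item the origin, repeated $JN$ times.
\end{enumerate}
For a parameter $B>0$, the normalized response $y_t$ equals $\sqrt{B/N}$ during the burst and $0$ elsewhere. The episode therefore adds $B/2$ to $\ell_{1:T}(0)$. We precede it by enough zero responses to fill the window of every expert.

Dropping an observation cannot increase $R$. By \eqref{eq:increments}, for an expert with window $w'$ and for $t_1\le t_2$,
\begin{equation}
\label{eq:rise}
\sum_{t=t_1}^{t_2-1}e_{t,w'}^2\ge R[t_2-w',t_2-1]-R[t_1-w',t_1-1],
\end{equation}
where $R$ is computed with the kernel of that expert.

Consider first an expert of the group. Parts 1 to 3 fill its window exactly, and the burst stays in the window throughout part 4. The ridge loss of such a window is
\[
R=\frac{B}{1+NV/\varsigma^2},
\]
where $V$ is the posterior variance of $f(0)$ given the observations in the window other than the burst. Just before the first copy of $z_j'$ arrives, the inputs of these observations form the set $U_j$. Lemma~\ref{lem:design}(a) and \eqref{eq:N} then give $R\le B/5$. After $M/2$ further rounds, the window holds at least $M/2$ copies of every point of $U_j\cup\{z_j'\}$. Lemma~\ref{lem:design}(b) and \eqref{eq:N} then give $R\ge4B/5$. Applying \eqref{eq:rise} for $j=1,\dots,n-1$ shows that the squared errors of this expert in the episode sum to at least $(n-1)B/2$.

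Consider next any long expert. Its window has $R=0$ at the start of the episode, and it contains parts 3 to 5 at the end. Keeping only the terms at the origin, we see that at the end
\[
R\ge\min_{s\in\mathbb R}\bigl\{N(\sqrt{B/N}-s)^2+JNs^2\bigr\}=\frac{JB}{J+1}.
\]
By \eqref{eq:rise}, its squared errors in the episode sum to at least $JB/(J+1)$.

\medskip\noindent
\textbf{Step 3: The full stream.}
Concatenate the episodes of the $J$ groups, all with the same $B$. Then $L:=\ell_{1:T}(0)=JB/2$. Put $\kappa_0:=1+n/(4J)$. For $n\ge10$, the cumulative annealed loss of every long expert is at least
\[
\frac B2\Bigl(\frac{n-1}2+\frac{(J-1)J}{J+1}\Bigr)\ge\frac B2\Bigl(J+\frac{n-5}2\Bigr)\ge\kappa_0L .
\]
Now append zero responses until the stream has length $T=\lceil4W^{1/4}\kappa_0L\rceil$, which is possible for large $B$. Every short expert then also loses at least $\kappa_0L$. By \eqref{eq:noshare}, so does the aggregate. Competitiveness gives
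\[
\kappa_0L\le\kappa L+W^{-1/2}T+C_0 .
\]
Dividing by $L$ and letting $B\to\infty$, we obtain $\kappa\ge\kappa_0(1-4W^{-1/4})$. Since $W^{-1/4}\le W^{-1/8}/J$, this implies \eqref{eq:goal} for large $W$.
\end{proof}

\end{document}
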